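# The Optimal Gap of Multidimensional Balanced Allocation with Multiple Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of $m$ multidimensional balls to $n$ bins. Each ball populates a uniformly random set of $f\le D/2$ out of $D$ dimensions, and must be placed in one of $d\ge2$ independently and uniformly sampled bins. The gap is the largest amount by which a bin exceeds the average load in any dimension. Narang, Dutta and Bhattacherjee stated an $O(\ln\ln n)$ bound on the expected gap for $m\gg n$. We show that this bound cannot hold in general, and we determine the correct one.

We give a rule, which may read all current loads, whose gap for every $m$ is at most
$$\frac{\ln\ln n}{\ln d}+O\Big(\sqrt f+\frac{\ln D}{\ln n}\Big),$$
both in expectation and with probability at least $1-1/n$. For fixed $d$ and $m\ge16D(n+\ln D)$, each of the three terms is necessary for every online rule, the first with its exact constant. For the $(1+\beta)$ choice process, the same method gives expected gap $O((\sqrt f+\ln(nD))/\beta)$ for every $m$.

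## 1 Introduction

Throwing balls into bins is the standard model of randomized load balancing. If every ball goes to a single random bin, the gap between the maximum and the average load grows without bound as more balls arrive. The rule Greedy$[d]$ samples $d\ge2$ bins and uses the least loaded one. Azar et al. [3] analyzed it for $m=n$, and Berenbrink et al. [5] showed that its gap does not grow with $m$.

**Theorem 1.1 ([5]).** *For fixed $d\ge2$ and any $m\ge n$, the maximum load of Greedy$[d]$ is $m/n+\ln\ln n/\ln d\pm O(1)$ with probability $1-o(1)$ as $n\to\infty$.*

Many workloads have more than one dimension. When documents are spread over the servers of a search engine, for example, the documents containing each word should be spread evenly [6]. One decision then changes many loads, and a bin that is light in one dimension may be heavy in another. This paper proves the multidimensional counterpart of Theorem 1.1.

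### 1.1 Bin Selection and the Gap

Throughout, $n\ge2$, $d\ge2$, $1\le f\le D/2$ and $q=f/D$. A ball is a uniformly random $f$-element set $S\subseteq[D]$, and it adds one unit of load in each dimension of $S$.

In the *$d$-choice process*, each ball is offered $d$ uniform bins. All balls and offers are independent. An online rule sees the past, the ball and its offers, and picks an offered bin. More generally, in the *$(d,\beta)$ process* with $0<\beta\le1$, a ball has this choice with probability $\beta$ and otherwise goes to a uniform bin. The case $d=2$ is the *$(1+\beta)$ choice process*.

Let $L_{i,a}(m)$ be the load of bin $i$ in dimension $a$ after $m$ balls. Then
$$\mathrm{Gap}(m)=\max_{i,a}\Big(L_{i,a}(m)-\frac1n\sum_jL_{j,a}(m)\Big).$$
Implied constants are absolute unless $d$ is said to be fixed.

### 1.2 Summary of Key Results & Techniques

For the $d$-choice process we construct a deterministic rule with
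$$\mathrm{Gap}(m)\le\frac{\ln\ln n}{\ln d}+O\Big(\sqrt f+\frac{\ln D}{\ln n}\Big)$$
for every $m$, in expectation and with probability at least $1-1/n$ (Theorem 3.8). The rule does not know $m$, but it reads the loads of all bins.

Theorem 3.11 gives lower bounds for all online rules. Together the two theorems imply the following, for fixed $d$, $n\ge3$ and $m\ge16D(n+\ln D)$.

- The optimal expected gap is $\Theta(\ln\ln n+\sqrt f+\ln D/\ln n)$.
- If $f=O(1)$ and $D=n^{O(1)}$, the optimal gap is $\ln\ln n/\ln d\pm O(1)$ with probability $1-o(1)$, exactly as for scalar balls.
- Expected gap $O(\ln\ln n)$ is attainable if and only if $f=O((\ln\ln n)^2)$ and $\ln D=O(\ln n\ln\ln n)$.

| Process | Earlier statement | This paper |
|---|---|---|
| $d$-choice, $m\gg n$, high probability | $O((mf/nD)^{1/2+\zeta}\ln\ln n)$ [7] | $\frac{\ln\ln n}{\ln d}+O(\sqrt f+\frac{\ln D}{\ln n})$ |
| $d$-choice, $m\gg n$, expectation | $O(\ln\ln n)$ [7], false in general | the same bound, optimal for fixed $d$ and large $m$ |
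| $(1+\beta)$, $m\gg n$, expectation | $O(\ln n/\beta)$ [7], false in general | $O((\sqrt f+\ln(nD))/\beta)$ |

*Table 1: Bounds on the multidimensional gap.*

The main difficulty is that loads are correlated in two directions: within a bin, and within a dimension. Three ideas deal with this.

1. We measure loads from a moving *reference* instead of the average. The reference absorbs the balls that bins pass on to one another. Each bin can then steer its own load vector, whatever the others do.
2. Each bin has a potential that weights overload fifty times more than underload. This lets us *block* a bin with a high coordinate without losing control of its low coordinates.
3. The drift inequalities of different bins can be multiplied. Within any one dimension, the bins therefore satisfy the exponential moment bounds of independent variables (Theorem 3.5). This starts a layered induction at height $O(\sqrt f)$, with no loss in the leading term.

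## 2 Related Work

For scalar balls, Azar et al. [3] introduced layered induction. They also proved that, after any number of balls, the maximum load of every online $d$-choice rule stochastically dominates that of Greedy$[d]$. Peres et al. [8] analyzed the scalar $(1+\beta)$ process with exponential potentials. Talwar and Wieder [10] combined such potentials with layered induction over a final time window, an outline that we follow.

Broder and Mitzenmacher [6] introduced the multidimensional model. They proved an $O(\log\log(nD))$ bound in a lightly loaded regime with polylogarithmic $f$. Aru et al. [2] studied a two-choice rule for general random vectors. They fix the number of bins and the dimension, and bound the growth of the largest imbalance over time.

Narang et al. [7] considered the heavily loaded case, under the rule that picks the offered bin of least total load. Their $O(\ln\ln n)$ bound for $m=O(n)$ holds, since no coordinate exceeds the number of balls in the bin. Their bound on the expected gap for $m\gg n$ does not.

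To see this, note that with random tie-breaking their allocation is independent of the populated sets. Given the allocation, the loads in one dimension are independent binomials, and one of them has variance at least $mq/(2n)$. The gap therefore tends to infinity in probability as $m\to\infty$. Section 3.3 shows that no other rule attains their bound for all $f$ and $D$.

The closest recent work concerns online discrepancy, where there are two bins and both are always available. Following Bansal and Spencer [4], Altschuler and Tikhomirov [1] showed that the optimal discrepancy of our balls is $\Theta(\sqrt f+\ln\ln D)$ for $f\ge2$ and $m=\Theta(D)$. Wengiel [11] extended this to every prescribed $m\ge D$. These results do not treat many bins or random offers, and the term $\ln D/\ln n$ has no counterpart in them.

We borrow several tools from that work:

- from [1, 4], the inverse-power potential;
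- from [1], its exponential continuation, the priority given to high coordinates, and the use of a sampling inequality such as Lemma 3.2;
- from [11], translating the potential with the state and controlling levels by elementary symmetric polynomials.

Lower bounds from rare forcing patterns, as in Lemma 3.10, also appear in [11]. We prove all the versions that we need.

## 3 Symmetric $d$-choice Process

Through Corollary 3.6 we work with the general $(d,\beta)$ process, so that Section 4 can reuse the analysis.

### 3.1 Markov Chain Specification

**The potential of a bin.** Let $\epsilon=10^{-5}$ and $\theta=1/480$, and write $\langle\cdot\rangle$ for the average over dimensions. Define
$$r(z)=\begin{cases}f(1-\epsilon z/2)^{-2},&z\le0,\\ fe^{\epsilon z},&z\ge0,\end{cases}\qquad \phi(z)=\int_{-\infty}^zr(x)\,dx .$$
Direct calculation gives, for $|h|\le1$,
$$r'=\epsilon r\min\{1,\sqrt{r/f}\},\qquad \phi\le\tfrac2\epsilon\big(\sqrt{fr}+r\big),\qquad \phi(z+h)\le\phi(z)+hr(z)+h^2r'(z).\tag{3.1}$$
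The last inequality holds because $\ln r'$ is $(3\epsilon/2)$-Lipschitz.

Put $u_0=K\sqrt f$ and $\zeta=f/r(u_0)=e^{-\epsilon u_0}$. The absolute constant $K$ is chosen so large that, for all $f\ge1$,
$$r(-u_0)\le\frac1{400},\qquad \max\{3\zeta,\ 4e^{-\theta u_0/2}\}\le\frac{10^{-4}}{\sqrt f}.\tag{3.2}$$
For $y\in\mathbb R^D$ let
$$\Psi(y)=\min_{u\ge u_0}\big\{u+\langle\phi(y_a-u)\rangle\big\},\qquad V(y)=\Psi(y)+\tfrac1{50}\Psi(-y).$$
Let $u^\pm$ be the unique minimizer for $\pm y$, and set
$$r_a^\pm=r(\pm y_a-u^\pm),\qquad g_a=r_a^+-\tfrac1{50}r_a^-,\qquad W=\sum_{a\in S}g_a .$$
By optimality, $\langle r^\pm\rangle\le1$, with equality if $u^\pm>u_0$. Also $V\ge u^++u^-/50$. If $u^+=u^-=u_0$, as happens at $y=0$, then (3.1) gives $V\le V_0:=2u_0+8\sqrt f/\epsilon$.

**The rule.** Each dimension has a reference $v_a$, initially zero. The state of bin $i$ is the vector $y_i$ with $y_{i,a}=\beta(L_{i,a}-v_a)$. A ball $S$ is handled as follows.

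- Bin $i$ *accepts* if $W<0$, computed from $y_i$. Otherwise it *refuses*.
- The *height* of bin $i$ is $\max_{a\in S}y_{i,a}$. A bin is *blocked* if its height exceeds $2u_0$ and it is among the $\lfloor n/4\rfloor$ highest bins. Ties are broken by index.
- Suppose the ball has a choice. If at least two offers are unblocked, take the first two of these. Use the first if it accepts, and the second otherwise. If exactly one offer is unblocked, use it. If none is, use an offer of least height.
- Whether or not the ball had a choice, increase $v_a$ by $\lambda/n$ for each $a\in S$.

To define $\lambda$, let $\alpha\le1/4$ be the fraction of bins that are blocked, and let $\nu$ be the fraction of unblocked bins that refuse. Let $P_1$ and $P_2$ be the probabilities that exactly one, respectively at least two, of $d$ offers are unblocked. Then
$$\lambda_0=\frac{P_1+(\nu+\frac12)P_2}{1-\alpha},\qquad\lambda=1-\beta+\beta\lambda_0 .$$
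Thus each $y_{i,a}$ with $a\in S$ changes by
$$\Delta_i=\beta\big(\mathbf 1\{i\text{ gets the ball}\}-\lambda/n\big).$$

**Lemma 3.1.** *Condition on the state and on $S$. Then $\lambda\in[\frac12,2]$, and bin $i$ gets the ball with probability $(\lambda+\beta\delta_i)/n\le3/n$. Here $\delta_i\in[\frac38,\frac23]$ if $i$ is unblocked and accepts, and $\delta_i\in[-2,-\frac38]$ otherwise. Consequently*
$$\mathbb E\Delta_i=\beta^2\delta_i/n,\qquad\mathbb E|\Delta_i|\le5\beta/n,\qquad|\Delta_i|\le\beta,\qquad\sum_i|\Delta_i|\le3\beta .$$

*Proof.* We have $P_1+P_2=1-\alpha^d$ and $P_2\ge(1-\alpha)^2$. Hence $\lambda_0\in[\frac12,2]$ and $\gamma:=P_2/(2(1-\alpha))\in[\frac38,\frac23]$.

Suppose the ball has a choice. An unblocked bin $i$ gets it with probability
$$\frac{P_1+P_2(\nu+\mathbf 1\{i\text{ accepts}\})}{(1-\alpha)n}=\frac{\lambda_0\pm\gamma}n .$$
A blocked bin gets it only if that bin is offered and all other offers are blocked. This has probability at most $d\alpha^{d-1}/n=P_1/((1-\alpha)n)\le(\lambda_0-\gamma)/n$. The remaining claims follow from the definition of $\Delta_i$. ∎

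### 3.2 Upper Bound on the Gap

We first bound from below what a bin gains by being selective.

**Lemma 3.2.** *Let $g\in\mathbb R^D$ and $b\in(0,1]^D$, with $f\langle b^2\rangle\le1$. Then $W=\sum_{a\in S}g_a$ satisfies $\mathbb E|W|\ge\frac f5\langle b|g|\rangle$.*

*Proof.* Draw distinct dimensions $a_1,a_1',\dots,a_f,a_f'$ uniformly, and put $x_k=g_{a_k}-g_{a_k'}$. The sum $\sum_kx_k$ is a difference of two copies of $W$. The law of $x$ is invariant under sign changes of its entries. Khintchine's inequality, with constant $1/\sqrt2$ [9], therefore gives $2\,\mathbb E|W|\ge\mathbb E\|x\|_2/\sqrt2$.

By Cauchy–Schwarz and symmetry,
$$\mathbb E\|x\|_2\ge f\,\mathbb E\Big[b_{a_1}|x_1|\Big(\sum_kb_{a_k}^2\Big)^{-1/2}\Big].$$
Given $a_1$ and $a_1'$, the inner sum has mean at most $1+f\langle b^2\rangle\le2$, because $(f-1)/(D-2)\le f/D$ when $f\ge2$. Two applications of Jensen's inequality give
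$$\mathbb E\|x\|_2\ge\frac f{\sqrt2}\,\mathbb E\big[b_{a_1}|x_1|\big]\ge\frac f{\sqrt2}\big\langle b\,|g-\langle g\rangle|\big\rangle .$$
So $4\,\mathbb E|W|\ge f\langle b|g-\langle g\rangle|\rangle$. Now add $\mathbb E|W|\ge f|\langle g\rangle|$. ∎

In the next two lemmas we fix a bin, drop its index, and condition on the state. Put
$$p=\frac{\beta^2q}n,\qquad\rho=\frac{10^{-4}p}{\sqrt f},\qquad\mathcal D(Z)=\mathbb E\Big[Z+\frac\beta{40}|Z|\Big].$$
The functional $\mathcal D$ is subadditive and positively homogeneous. Its second term will pay for the interaction between bins.

Let $b_a=\min\{1,\sqrt{(1+r_a^++r_a^-)/(3f)}\}$, so that $f\langle b^2\rangle\le1$. Define
$$Q=\sum_{a\in S}b_a\big(r_a^++\tfrac1{50}r_a^-\big),\qquad X=\frac{\Delta\cdot W+2\epsilon\Delta^2Q}D .$$
Keeping $u^\pm$ fixed and applying (3.1) shows that $V$ increases by at most $X$ in one step. Also $|X|\le2|\Delta|$, since $|W|$ and $Q$ are at most $51D/50$.

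**Lemma 3.3.** *We always have $\mathcal D(X)\le p/2000$. If $u^+>u_0$, then $\mathcal D(X)\le-p/6$. If $\max(u^+,u^-)>u_0$, then $\mathcal D(X)\le-\rho$.*

*Proof.* Write $W_-=\max(-W,0)$, and let
$$A=\mathbb E|W|/f,\qquad B=\mathbb E[W_-\mathbf 1\{\text{blocked}\}]/f,\qquad\Gamma=\mathbb EQ/f\le2 .$$
Lemma 3.1 gives $\delta W\le-\frac38|W|+3W_-\mathbf 1\{\text{blocked}\}$, and
$$\mathcal D(X)\le\frac pf\,\mathbb E\big[\delta W+\tfrac18|W|+20\epsilon Q\big]\le p\big(-\tfrac14A+3B+20\epsilon\Gamma\big).\tag{3.3}$$

**Case 1: $u^+>u_0$.** Here $\langle r^+\rangle=1$, so $A\ge\langle g\rangle\ge49/50$. Also $B\le\langle r^-\rangle/50\le1/50$. Thus (3.3) is at most $-p/6$.

**Case 2: $u^+=u_0$.** The set $U=\{a:y_a>2u_0\}$ has size at most $D/r(u_0)$, and the bin is blocked only if $S$ meets $U$. Since $\Pr[a'\in S\mid a\in S]\le q$ for $a'\ne a$,
$$\Pr[\text{blocked}\mid a\in S]\le q|U|\le\zeta\qquad(a\notin U).\tag{3.4}$$
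On $U$ we have $g_a>0$. Hence $W_-\le\sum_{a\in S\setminus U}r_a^-$, and $B\le\zeta$. It follows that $\mathcal D(X)\le p(3\zeta+40\epsilon)\le p/2000$.

Suppose in addition that $u^->u_0$. Then $\langle r^-\rangle=1$, and $b_a\ge1/\sqrt{3f}$ gives $\Gamma\ge1/(100\sqrt f)$. For each $a$, one of $r_a^+,r_a^-$ is at most $r(-u_0)$. Therefore $|g_a|\ge r_a^++r_a^-/50-1/200$.

Since $\langle b\rangle\le1/\sqrt f$, we get $\langle b|g|\rangle\ge\Gamma/2$, and Lemma 3.2 gives $A\ge\Gamma/10$. Now (3.3) is at most $p(-\Gamma/50+3\zeta)\le-\rho$. ∎

Next we follow one coordinate together with its bin.

**Lemma 3.4.** *Fix $a$ and $\sigma\in\{\pm1\}$, and let $Y=\sigma\Delta\mathbf 1\{a\in S\}$ be the change in $\sigma y_a$. Then $\mathcal D(X+Y/200)\le p$. If $\sigma y_a\ge2\max(u^+,u^-)$, then $\mathcal D(X+Y/200)\le-\rho$.*

*Proof.* By Lemma 3.1,
$$\mathcal D(Y)\le p\big(\mathbb E[\sigma\delta\mid a\in S]+\tfrac18\big)\le3p .$$
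With Lemma 3.3 this proves the first claim, and also the second when $u^+>u_0$.

Now let $u^+=u_0$ and $\sigma y_a\ge2\max(u^+,u^-)$. Then $r_a^\sigma\ge f/\zeta$ and $r_a^{-\sigma}\le1$, so $\sigma g_a\ge f/(100\zeta)$. Given $a\in S$, the sum of $|g_{a'}|$ over $a'\in S\setminus\{a\}$ has mean at most $2f$. By Markov's inequality, $\sigma W>0$ except with probability $200\zeta$.

If $\sigma=-1$, then (3.4) also shows that the bin is unblocked except with probability $\zeta$. For either sign, $\sigma\delta\le-3/8$ except with probability $201\zeta$. Thus $\mathbb E[\sigma\delta\mid a\in S]\le-1/4$ and $\mathcal D(Y)\le-p/8$. Finally, $p/2000-p/1600\le-\rho$. ∎

For bin $i$ and dimension $a$, define
$$H_{i,a}=e^{2\theta V(y_i)}+e^{\theta(V(y_i)+y_{i,a}/200)}+e^{\theta(V(y_i)-y_{i,a}/200)} .$$
Let $M=10^4\sqrt f\,e^{2\theta V_0}=e^{O(\sqrt f)}$.

**Theorem 3.5.** *For every time $t$, dimension $a$ and set $\mathcal I$ of bins,*
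$$\mathbb E\prod_{i\in\mathcal I}H_{i,a}(t)\le M^{|\mathcal I|}.$$
*Moreover, $\mathbb E[H_{i,a}(t+1)\mid y(t)]\le H_{i,a}(t)+pM$.*

*Proof.* Drop the index $a$. For one bin write $H=\sum_Fe^{\theta F}$, where $F$ ranges over $2V$ and $V\pm y_a/200$. In one step $F$ increases by at most $Z_F$, which is $2X$ or $X+Y/200$. In each case $|Z_F|\le4|\Delta|$. We claim that
$$\sum_Fe^{\theta F}\big(\mathcal D(Z_F)+\rho\big)\le\rho M .\tag{3.5}$$

By Lemma 3.4, the term of $F=V+\sigma y_a/200$ is nonpositive unless $\sigma y_a<2\max(u^+,u^-)\le100V$. In that case it is at most $2pe^{3\theta V/2}$. Since $V\ge u_0$, (3.2) bounds these two terms together by $\rho e^{2\theta V}$.

The left side of (3.5) is therefore at most $2e^{2\theta V}(\mathcal D(X)+\rho)$. By Lemma 3.3 this is nonpositive if $\max(u^+,u^-)>u_0$. Otherwise it is at most $pe^{2\theta V_0}=\rho M$. This proves (3.5).

Now choose one function $F_i$ for each $i\in\mathcal I$, and let $Z_i$ be its increment bound. Then $\sum_i|Z_i|\le12\beta$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $12\theta=1/40$, we obtain
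$$\mathbb E\big[e^{\theta\sum_iZ_i}\mid y(t)\big]\le1+\theta\sum_i\mathcal D(Z_i).$$
Let $\Pi_{\mathcal I}=\prod_{i\in\mathcal I}H_i$. Multiply the last display by $e^{\theta\sum_iF_i}$, sum over all choices, and apply (3.5). This gives
$$\mathbb E[\Pi_{\mathcal I}(t+1)\mid y(t)]\le(1-\theta\rho|\mathcal I|)\,\Pi_{\mathcal I}(t)+\theta\rho M\sum_{i\in\mathcal I}\Pi_{\mathcal I\setminus\{i\}}(t).$$
Since $\theta\rho n\le1$ and $H_i(0)\le M$, the first claim follows by induction on $t$. The second is the case $|\mathcal I|=1$. ∎

Put $c_0=\theta/200$ and $G=(\ln M)/c_0$. Then $2u_0\le G=O(\sqrt f)$ and $H_{i,a}\ge e^{c_0|y_{i,a}|}$. Markov's inequality and union bounds give the following.

**Corollary 3.6.** *At any time, for any $x\ge0$, dimension $a$ and integer $1\le s\le n$:*

1. *$\Pr[\max_{i,a'}|y_{i,a'}|>G+x]\le nDe^{-c_0x}$.*
2. *$\Pr[\text{at least }s\text{ bins have }y_{i,a}>G+x]\le(en\,e^{-c_0x}/s)^s$.*
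3. *$\Pr[\frac1n\sum_i|y_{i,a}|>G+x]\le e^{-c_0nx}$.*

The references cancel in the gap:
$$\beta\,\mathrm{Gap}=\max_a\Big(\max_iy_{i,a}-\frac1n\sum_iy_{i,a}\Big)\le2\max_{i,a}|y_{i,a}| .\tag{3.6}$$

For the rest of this subsection, $\beta=1$, $N=nD$ and $\ell=\ln N$. Part 1 of the corollary already gives gap $O(\sqrt f+\ell)$, in expectation and with probability at least $1-1/N$. This is the desired bound if $f\ge\ell^2$ or if $n$ is bounded. We therefore assume that **$f<\ell^2$ and $n$ exceeds a large absolute constant**. Set
$$\Lambda=G+11\ell/c_0=O(\ell),\qquad T=\lceil\ell^3/p\rceil .$$
Time intervals below are truncated at $0$.

Call a state *$(a,k,\chi,\pi)$-safe* if the following holds, given that state and $a\in S$. Each bin with $y_{i,a}>k$ gets the ball with probability at most $e^{-\chi}/(4n)$, and these probabilities sum to at most $\pi$. Let $e_s$ denote the elementary symmetric polynomial of degree $s$, with $e_0=1$.

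**Lemma 3.7.** *Let $k\ge0$ and $1\le\chi\le\ell$, and put $\psi_i=e^{\chi(y_{i,a}-k)}\mathbf 1\{y_{i,a}>k+1\}$. Let $\mathcal E$ be the event that all states in $[t-T,t]$ are $(a,k,\chi,\pi)$-safe and satisfy $\max_{i,a'}|y_{i,a'}|\le\Lambda$. Then, for $1\le s\le n$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e_s(\psi(t))\big]\le\frac{(\mu+1)^s}{s!},\qquad\text{where }\mu=5e^{2\chi}n\pi .$$

*Proof.* Only balls with $a\in S$ change $\psi$. Adding such a ball to bin $i$ leaves $\psi_i$ at zero if $y_{i,a}\le k$. Otherwise it raises $\psi_i$ by at most $e^\chi\psi_i+e^{2\chi}$. Moving the reference then multiplies every $\psi_j$ by at most $e^{-1/(2n)}$.

The polynomial $e_s$ is multilinear, with $\sum_i\psi_i\partial_ie_s=se_s$ and $\partial_ie_s\le e_{s-1}$. From a safe state, and given $a\in S$, its new value therefore has mean at most
$$e^{-s/(2n)}\Big(\big(1+\tfrac s{4n}\big)e_s+\pi e^{2\chi}e_{s-1}\Big)\le\big(1-\tfrac s{5n}\big)e_s+\pi e^{2\chi}e_{s-1}.$$
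Without the conditioning on $a\in S$, the mean is at most $(1-ps/5)e_s+(p\mu/5)e_{s-1}$.

Suppose $t\ge T$, and let $z_j=\mu+(1-p/5)^jne^{\chi\Lambda}$. Discard a trajectory as soon as it violates a condition of $\mathcal E$. We claim that, $j$ steps after time $t-T$, the remaining trajectories contribute at most $z_j^s/s!$ to $\mathbb E\,e_s$, for every $s$.

For $j=0$ this follows from $e_s\le(\sum_i\psi_i)^s/s!$. The inductive step follows from convexity of $z\mapsto z^s$:
$$\big(1-\tfrac{ps}5\big)z_j^s+\tfrac{p\mu s}5z_j^{s-1}=z_j^s+sz_j^{s-1}(z_{j+1}-z_j)\le z_{j+1}^s .$$
Finally, $z_T\le\mu+\exp(-\ell^3/5+O(\ell^2))\le\mu+1$. If $t<T$, start at time $0$, where $\psi=0$, and take $z_j=\mu$. ∎

**Theorem 3.8.** *There is an absolute constant $C$ such that, for all $n,d\ge2$, $1\le f\le D/2$ and $m\ge0$, the rule of Section 3.1 for the $d$-choice process satisfies*
$$\mathrm{Gap}(m)\le\frac{\ln\ln n}{\ln d}+C\Big(\sqrt f+\frac{\ln D}{\ln n}\Big)$$
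*with probability at least $1-1/n$. The same bound holds for $\mathbb E\,\mathrm{Gap}(m)$.*

*Proof.* The cases $f\ge\ell^2$ and bounded $n$ were settled above. The proof uses only the last $N^2$ times up to $m$. By Corollary 3.6(1), $\max_{i,a}|y_{i,a}|\le\Lambda$ at all these times, except with probability $N^{-8}$.

Blocking enters through the following observation. Suppose that $k\ge2u_0$ and that, for the ball $S$, at most a fraction $\alpha\le1/4$ of the bins have height above $k$. All these bins are blocked, and one of them gets the ball only if all $d$ offers are among them. Hence
$$\Pr[\text{one of them gets it}]\le\alpha^d,\qquad\Pr[\text{a given one gets it}]\le\frac{d\alpha^{d-1}}n\le\frac{2\alpha}n .\tag{3.7}$$

Let $\chi_*=\frac14\ln n$. We first find a level
$$k\le\frac{\ln\ln n}{\ln d}+O\Big(\sqrt f+\frac\ell{\ln n}\Big)$$
such that, with high probability, all states in $[m-T,m]$ are $(a,k,\chi_*,1)$-safe for every $a$.

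**Case 1: $\ell\le n^{1/10}$.** Here $f\le n^{1/5}$. Define
$$\xi_j=\max\Big\{\frac{e^{-d^j}}{1000f^2},\ n^{-1/2}\Big\},\qquad k_j=G+\frac{2+\ln(1/\xi_0)}{c_0}+j .$$
Let $J$ be the first index with $\xi_J=n^{-1/2}$. Then $k_0=O(\sqrt f)$ and $J\le\ln\ln n/\ln d+1$.

We show by induction on $j\le J$ that, throughout $[m-(J+1-j)T,\,m]$, every dimension has fewer than $n\xi_j$ bins above $k_j$. For $j=0$, Corollary 3.6(2) bounds the failure probability at each time and dimension by $e^{-\sqrt n}$.

Suppose the statement holds for some $j<J$. For every $S$, at most a fraction $f\xi_j\le10^{-3}$ of the bins have height above $k_j$. By (3.7), the states are $(a,k_j,1,\pi)$-safe with
$$\pi=(f\xi_j)^d\le\xi_{j+1}/1000 .$$
Apply Lemma 3.7 with $s=\lceil n\xi_{j+1}\rceil$, for which $\mu+1\le s/e^2$. If $s$ bins lie above $k_{j+1}$, then $e_s(\psi)\ge1$. So, at each time in the next interval and in each dimension, the probability that $\mathcal E$ holds and the next bound fails is at most
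$$\big(e(\mu+1)/s\big)^s\le e^{-s}\le e^{-\sqrt n}\le N^{-10}.$$
Summed over all levels, times and dimensions, the failure probability is at most $N^{-6}$.

Take $k=k_J$. Then (3.7) applies with $\alpha=fn^{-1/2}\le n^{-3/10}$, which gives the required safety.

**Case 2: $\ell>n^{1/10}$.** Take $k=G+\ell/\ln n$. By Corollary 3.6(2), a given dimension at a given time has $\sqrt n$ or more bins above $k$ with probability at most $\exp(-c_0\ell\sqrt n/(2\ln n))\le N^{-10}$. We exclude this throughout $[m-T,m]$.

Let $\Phi(t)$ be the average of $H_{i,a}(t)$ over all $(i,a)$. By Theorem 3.5, $\Phi(t)+(m-t)pM$ is a nonnegative supermartingale on $[m-T,m]$, with initial mean at most $3\ell^3M$. By the maximal inequality, $\Phi\le3\ell^{14}M$ throughout the interval, except with probability $\ell^{-11}$.

On this event, the fraction of pairs $(i,a)$ with $y_{i,a}>k$ is at most
$$3\ell^{14}e^{-c_0\ell/\ln n}\le\ell^{-22}\le\frac1{fn^2}.$$
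So at most $D/(fn)$ dimensions contain such a pair. Given $a\in S$, the ball contains one of these dimensions other than $a$ with probability at most $1/n$. If it contains none, (3.7) applies with $\alpha=n^{-1/2}$. If it contains one, we use the bound $3/n$ from Lemma 3.1.

A bin with $y_{i,a}>k$ therefore gets the ball with probability at most $(2n^{-1/2}+3/n)/n\le e^{-\chi_*}/(4n)$. This is the required safety.

**Conclusion.** In both cases apply Lemma 3.7 with $s=1$, $\chi=\chi_*$ and $\pi=1$. It gives $\mathbb E[\mathbf 1_{\mathcal E}\sum_i\psi_i(m)]\le n^2$. By Markov's inequality and a union bound over dimensions,
$$\max_{i,a}y_{i,a}(m)\le k+40\ell/\ln n,$$
with additional failure probability at most $N^{-8}$. By Corollary 3.6(3), every dimension satisfies $\frac1n\sum_i|y_{i,a}(m)|\le G+10\ell/(c_0n)$, except with probability $N^{-9}$. Since $\ell/\ln n=1+\ln D/\ln n$, identity (3.6) gives the stated bound.

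The total failure probability is at most $N^{-5}$ in Case 1, and at most $N^{-5}+\ell^{-11}$ in Case 2. In each case it is at most $\min\{1/n,\ell^{-2}\}$. Corollary 3.6(1) gives $\mathbb E[\mathrm{Gap}(m)^2]=O(\ell^2)$. By Cauchy–Schwarz, the failure event contributes $O(1)$ to the expectation. ∎

**Remark.** The bound of [7] for $m=O(n)$ can be kept as well. Place the first $n\lceil\sqrt f+\ln D/\ln n\rceil$ balls by Greedy$[d]$ on ball counts, and then start our rule with fresh counters. The gap of a sum is at most the sum of the gaps. For fixed $d$ and every $m$, the gap is thus $O(\ln\ln n+\min\{m/n,\ \sqrt f+\ln D/\ln n\})$ with probability $1-o(1)$.

### 3.3 Lower Bound

The bounds in this subsection hold for every online rule, even a randomized one that knows $m$. The first says that random balls spread the loads faster than any rule can align them.

**Lemma 3.9.** *In the $(d,\beta)$ process, if $f\ge256d^2$ and $m\ge nD/\beta^2$, then*
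$$\mathbb E\,\mathrm{Gap}(m)\ge\frac{\sqrt f}{1024\,\beta\,d^{3/2}} .$$

*Proof.* Choose $\omega\in(0,\pi/3]$ so that $h=e^{\mathrm i\omega}-1$ satisfies $|h|=16\beta\sqrt{d/f}$. Note that $\omega\le2|h|$. For distinct bins $i,j$ let
$$z_{ij}=\big\langle e^{\mathrm i\omega(L_{i,a}-L_{j,a})}\big\rangle,\qquad\eta_{ij}=\sum_{a\in S}e^{\mathrm i\omega(L_{i,a}-L_{j,a})}-fz_{ij}.$$
Let $R_i$ be the average of $|z_{ij}|^2$ over $j\ne i$, and let $R$ be the average of the $R_i$.

Condition on the past. Then $\mathbb E\eta_{ij}=0$, and $\mathbb E|\eta_{ij}|^2\le f$ by the variance formula for sampling without replacement. If the ball goes to bin $I$, then $z_{Ij}$ becomes $(1+qh)z_{Ij}+h\eta_{Ij}/D$, and $R$ changes by $2/n$ times the change in $R_I$. We bound the three terms of the expanded square.

- We have $|1+qh|^2=1-q(1-q)|h|^2\le1-q|h|^2/2$. Also $R_I$ is at least the minimum of $R_i$ over $d$ independent uniform bins. So $\mathbb ER_I\ge\int_0^1\Pr_i[R_i>x]^d\,dx\ge R^d$.
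- Summing over the $d$ offers shows that the average of $|\eta_{Ij}|^2$ over $j$ has mean at most $df$.
- For a ball with no choice, $I$ is independent of $S$, and the cross term has mean zero. For a ball with a choice, its mean is at most $2|h|\sqrt{df}/D$.

Put $\tau=q|h|^2/n=256\beta^2d/(nD)\le1/d$. The expected change in $R$ is at most
$$\tau\Big(-R^d+\frac{4\beta\sqrt{d/f}}{|h|}+\frac{2d}D\Big)\le\tau\big(\tfrac12-R^d\big).$$
Let $x_0=2^{-1/d}$. By convexity, $R^d-\frac12\ge c(R-x_0)$, where $c=dx_0^{d-1}\in[1,d]$. Hence
$$\mathbb ER(m)-x_0\le(1-\tau c)^m(1-x_0)\le\frac{1-x_0}2 .$$
Since $1-x_0\ge1/(2d)$, we get $1-\mathbb ER(m)\ge1/(4d)$.

On the other hand, $1-|z_{ij}|^2\le2\omega\langle|L_{i,a}-L_{j,a}|\rangle$. In each dimension, the mean absolute deviation of the loads from their average is at most $2\,\mathrm{Gap}$. Therefore $1-R\le8\omega\,\mathrm{Gap}\le16|h|\,\mathrm{Gap}$, and the claim follows. ∎

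The second bound comes from dimensions in which the rule had no real choice.

**Lemma 3.10.** *In the $d$-choice process, let $D$ exceed an absolute constant, $f\le\ln^2D$ and $m\ge16D\ln D$. Put $k=\lfloor\ln D/(2d\ln n)\rfloor$. Then $\mathrm{Gap}(m)\ge k/2$ with probability at least $1/2$.*

*Proof.* Assume $k\ge1$. By Chernoff's bound, every dimension is populated by at least $k$ balls, except with probability $1/D$. Condition on a sequence of balls with this property, and let $B_a$ be the set of the last $k$ balls that populate $a$. Each $B_a$ meets at most $k(f-1)$ of the others. We can therefore select at least $D/(kf)\ge D/\ln^3D$ dimensions whose sets $B_a$ are pairwise disjoint.

Call a ball in a selected $B_a$ *forced* if all its offers equal the bin that is currently fullest in dimension $a$, with ties broken by index. Given the past, this has probability exactly $n^{-d}$. These events are therefore independent.

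If all of $B_a$ is forced, the maximum in dimension $a$ rises by $k$ while the average rises by $k/n$. No later ball affects that dimension, so $\mathrm{Gap}(m)\ge k/2$. Since $n^{-dk}\ge D^{-1/2}$, the probability that this happens for no selected $a$ is at most $\exp(-\sqrt D/\ln^3D)$. ∎

**Theorem 3.11.** *For every $d\ge2$ there are $c_d,C_d>0$ with the following property. Let $n\ge2$, $1\le f\le D/2$ and $m\ge16D(n+\ln D)$. Then every online rule for the $d$-choice process satisfies:*

1. *$\mathrm{Gap}(m)\ge\ln\ln n/\ln d-C_d$ with probability $1-o(1)$ as $n\to\infty$.*
2. *$\mathbb E\,\mathrm{Gap}(m)\ge c_d(\sqrt f+\ln D/\ln n)$.*

*Proof.* With probability at least $1-e^{-2n}$, at least $n$ balls populate dimension $1$. Condition on all the balls, on the rule's random bits, and on the offers of the balls that miss dimension $1$. What remains is a scalar online $d$-choice rule. Its maximum load stochastically dominates that of Greedy$[d]$ [3], so Theorem 1.1 gives part 1.

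For part 2, note first that $\mathbb E\,\mathrm{Gap}(m)$ is at least a positive constant depending only on $d$. For large $n$ this follows from part 1. For bounded $n$, the last ball is forced in its first populated dimension with probability $n^{-d}$, and the gap is then at least $1/2$.

Together with Lemma 3.9, this gives the term $\sqrt f$ for all $f$. If $f>\ln^2D$, that term dominates $\ln D/\ln n$ up to a constant factor. Otherwise, either Lemma 3.10 applies with $k\ge1$ and gives the term $\ln D/\ln n$, or that term is bounded in terms of $d$. ∎

## 4 $(1+\beta)$ Choice Process with Multidimensional Balls and Bins

Take $d=2$ in the rule of Section 3.1. Corollary 3.6 and Lemma 3.9 were proved for general $\beta$, so both apply.

**Theorem 4.1.** *Let $n\ge2$, $1\le f\le D/2$ and $0<\beta\le1$. For every $m$, the rule of Section 3.1 for the $(1+\beta)$ choice process has*
$$\mathrm{Gap}(m)=O\Big(\frac{\sqrt f+\ln(nD)}\beta\Big),$$
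*in expectation and with probability at least $1-1/(nD)$. If $f\ge1024$ and $m\ge nD/\beta^2$, every online rule has expected gap $\Omega(\sqrt f/\beta)$.*

*Proof.* The upper bound follows from (3.6) and Corollary 3.6(1). The lower bound is Lemma 3.9 with $d=2$. ∎

For such $m$, the optimal expected gap is thus $\Theta(\sqrt f/\beta)$ whenever $f\ge\max\{1024,\ln^2(nD)\}$. In particular, the bound $O(\ln n/\beta)$ stated in [7] fails for large $f$.

## 5 Conclusions & Future Work

For uniformly random balls with $f\le D/2$ populated dimensions and a fixed number of choices, the optimal expected gap in the heavily loaded case has order $\ln\ln n+\sqrt f+\ln D/\ln n$. The scalar term $\ln\ln n/\ln d$ keeps its exact constant, and the cost of the extra dimensions is additive.

Several questions remain open. Our bounds on the last two terms do not match when $d$ grows. Our rule reads all loads, and we do not know whether a rule that reads only the offered bins can do as well. Non-uniform and variable-size balls are not covered, and our bounds for the $(1+\beta)$ process do not match for small $f$.
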